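# Exact Worst Cases in the Laws of Large Numbers for Random Linear Programs with Bounded, Identically Distributed Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

The laws of large numbers of Fakoor and Zare for random linear programs restrict the dependence only inside each row and inside each column of the coefficient matrix. We determine how slowly the optimum can converge under such hypotheses, for programs of comparable dimensions with constant mean coefficients and bounded errors of an arbitrary common distribution with variance $\sigma^2>0$. We construct an infinite array in which every row and every column is i.i.d., but the error in the reciprocal of the optimum is almost surely asymptotic to $\sigma\sqrt{2\log n/n}$. This is the largest error compatible with negatively associated rows and columns. For finite arrays we also find the second-order term. We then suppose that any $r$ rows, and any $o(n)$ columns, have independent entries. For fixed $r$ and a sufficiently small fixed deviation, the worst exponential rate in the weak law is exactly $r$ times Cramér's rate. For larger deviations the rate is given by an entropy formula at each continuity point of that formula.

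**Keywords:** Random linear programs; Negative association; Prescribed marginals; Large deviations

## 1. Introduction

Random errors in the coefficients of a large linear program tend to cancel in its optimal value. Prékopa [10] expressed this as weak and strong laws of large numbers under independence assumptions. Fakoor and Zare [4] obtained both laws when each row and each column of the error matrix has the following property, which was studied in [6].

**Definition.** A family of random variables is *negatively associated* (NA) if any two bounded, coordinatewise nondecreasing functions of disjoint finite subfamilies have nonpositive covariance.

We ask how much the conclusions of [4] can be strengthened under the same hypotheses. Fix a distribution $F$ on $[-1,1]$ with mean zero and variance $\sigma^2>0$, and let $b$ be the largest point of its support. Let $\xi=(\xi_{ik})$ be an $m\times n$ array whose entries all have law $F$. Consider the problem

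$$
\begin{aligned}
&\max\{x_1+\cdots+x_n\}\\
&\text{s.t. }\ \sum_{k=1}^n(2+\xi_{ik})x_k\le 1,\quad i=1,\ldots,m,\qquad x_1,\ldots,x_n\ge0 .
\end{aligned}\tag{1}
$$

Denote its optimum by $\mu$. The problem with the expected coefficients has optimum $\mu^{(0)}=1/2$ and has constant primal and dual solutions. If the rows and columns of $\xi$ are NA, then all the hypotheses of Theorems 1 and 2 of [4] hold, with moments of every order, as $m,n\to\infty$ subject to

$$0<\alpha\le m/n\le\beta<\infty. \tag{2}$$

Write $\Delta_h$ for the set of probability vectors in $\mathbb R^h$, and put

$$V=V(\xi)=\min_{x\in\Delta_n}\max_i\sum_k\xi_{ik}x_k=\max_{y\in\Delta_m}\min_k\sum_i y_i\xi_{ik}.$$

Then

$$\frac1\mu-\frac1{\mu^{(0)}}=V,\qquad \mu^{(0)}-\mu=\frac{V}{4+2V}. \tag{3}$$

The proofs in [4] rest on an inequality of Prékopa, which here reads

$$\min_k\frac1m\sum_i\xi_{ik}\ \le\ V\ \le\ R:=\max_i\frac1n\sum_k\xi_{ik}. \tag{4}$$

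For fully independent entries, (4) is far from the truth. When $m=n$, it gives the order $\sqrt{\log n/n}$. For Gaussian entries Jonasson [7] improved this to $O(n^{-1/2})$, and Cosson and Massoulié [2] showed that the correct order is $1/n$. Zhou [14] has recently obtained a normal limit for $nV$ for every symmetric law of finite positive variance. One might therefore expect that a better argument would also improve (4) in the setting of [4]. We show that none can.

Let $\mathcal N$ be the class of arrays with entries of law $F$ in which each row and each column is NA. Let $\mathcal I_{r,s}$ be the class of arrays with entries of law $F$ in which the $rn$ entries of any $r$ rows are independent, and so are the $sm$ entries of any $s$ columns. Thus $\mathcal I_{r,s}\subset\mathcal I_{1,1}\subset\mathcal N$.

Theorems 1 and 2 show that the upper bound in (4) is asymptotically attained in $\mathcal I_{1,1}$, for every $F$. For example, a square matrix in which each row and each column is a sequence of independent fair signs can have $V\sim\sqrt{2\log n/n}$. Theorems 3 and 4 measure how the probability of a fixed deviation improves as more rows are required to be independent. Since $V(-\xi^T)=-V(\xi)$, the results have counterparts for deviations of the opposite sign. To our knowledge, these extremal problems have not been solved before. The examples satisfy the row and column hypotheses of [4]; we do not assert that all their entries together are NA.

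The main construction rearranges $O(\log n)$ rows of unusually large mean so that a weighted average of them is almost constant. It then hides these rows so that no single row or column reveals them. Section 1.1 supplies the tools, and Section 2 contains the theorems and their proofs.

### 1.1. Preliminaries

The letters $c,C$ denote positive constants that depend only on $F$ and may change from line to line. We write $S_n$ for a sum of $n$ independent variables of law $F$, and $\varphi,\bar\Phi$ for the standard normal density and tail. The uniform law on $[N]=\{1,\ldots,N\}$ is denoted by $U$. A *line* is a row or a column. Adding rows cannot decrease $V$, and adding columns cannot increase it.

**Lemma 1.** (a) (Shao [11]) If $X_1,\ldots,X_n$ are NA with law $F$, then $Ef(X_1+\cdots+X_n)\le Ef(S_n)$ for every convex $f$.

(b) (Cramér; see [9, Chapter VIII]) As $n\to\infty$, $P(S_n\ge\sigma\sqrt n\,v)/\bar\Phi(v)\to1$ uniformly for $0\le v\le\log n$. ■

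The next lemma is a weighted and approximate form of complete mixability [13]. Its rounding step is that of Shmoys and Tardos [12]. For $x\in\mathbb R^n$, let $\bar x$ be the mean of its coordinates and put $d(x)=n^{-1}\sum_k|x_k-\bar x|$.

**Lemma 2.** Let $0<d\le1$ and $K=\lceil 8/d\rceil$. Let $x^{(0)},\ldots,x^{(L-1)}\in[-1,1]^n$ satisfy $d(x^{(j)})\ge d$. There is a $KL\times n$ matrix $B$, whose rows are $K$ rearrangements of each $x^{(j)}$, such that

$$V(B)\ge\sum_{j<L}w_j\,\bar x^{(j)}-2^{-L},\qquad w_j=\frac{2^{-j}}{\sum_{i<L}2^{-i}}.$$

**Proof of Lemma 2.** Let $x$ be one of the given vectors, and let $u$ be the increasing rearrangement of $(x_k-\bar x)_k$. We claim that if $\sum_k z_k=0$ and $\|z\|_\infty\le d/2$, then some average $v$ of $K$ rearrangements of $u$ satisfies

$$\|v-z\|_\infty\le 2/K\le d/4. \tag{5}$$

The sum of the $\ell$ largest coordinates of $u$ is concave in $\ell$, vanishes at $0$ and $n$, and has maximum $nd(x)/2$. It is therefore at least $(d/2)\min(\ell,n-\ell)$. The corresponding sum for $z$ is at most this quantity. So $u$ majorizes $z$, and the Hardy–Littlewood–Pólya theorem gives $z=Tu$ for a doubly stochastic matrix $T$.

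Row $k$ of $T$ is a distribution on the indices $1,\ldots,n$. Cut it into $K$ consecutive portions of mass $1/K$, splitting atoms where necessary. After multiplication by $K$, the masses form a fractional assignment of the $nK$ portions to the indices, in which every index receives mass $K$. By integrality of the transportation polytope, each portion can be assigned to one index in its support so that every index is used exactly $K$ times.

The value of $u$ assigned to a portion differs from the mean of $u$ on that portion by at most the range of $u$ there. For the portions of one row, these ranges add up to at most $2$. Hence the average of the $K$ values assigned to row $k$ is within $2/K$ of $z_k$. The pairs consisting of a row and an assigned index form a $K$-regular bipartite multigraph, which is a union of $K$ perfect matchings. These matchings give the rearrangements required in (5).

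Now put $z^{(0)}=0$. Given $z^{(j)}$, apply the claim to $x^{(j)}$ and $z^{(j)}$ to obtain $v^{(j)}$, and set $z^{(j+1)}=2(z^{(j)}-v^{(j)})$. This vector again has sum zero and norm at most $d/2$. Telescoping gives

$$\sum_{j<L}2^{-j}v^{(j)}=-2^{-L}z^{(L)}.$$

Give weight $w_j/K$ to each of the chosen rearrangements of $x^{(j)}$. Every coordinate of the weighted sum is then within $2^{-L}$ of $\sum_jw_j\bar x^{(j)}$. ■

We next show that a short pattern can be hidden in a column, whatever its distribution. Call $z\in[N]^m$ *$\delta$-balanced* if every symbol occurs in it between $(1-\delta)m/N$ and $(1+\delta)m/N$ times.

**Lemma 3.** Suppose that $hN/m\le\delta\le1/2$, and put $\gamma=h/m$. Let $\nu,\rho$ be laws on $[N]$ with $\gamma\nu+(1-\gamma)\rho=U$. Form $Z\in[N]^m$ by placing a random vector $W\in[N]^h$, of any law, at a uniformly chosen ordered $h$-tuple of distinct positions, and filling the other positions from $\rho$, all choices being independent. Then every $\delta$-balanced $z$ satisfies

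$$P(Z=z)\le e^{11\delta h}N^{-m}.$$

**Proof of Lemma 3.** We have

$$\sum_\ell(N\rho(\ell)-1)=0,\qquad \sum_\ell|N\rho(\ell)-1|\le4\gamma N.$$

Outside any set $A$ of $h$ positions, the count of each symbol in $z$ differs from $m/N$ by at most $2\delta m/N$. Therefore

$$\prod_{i\notin A}N\rho(z_i)\le\exp\Big\{\sum_{i\notin A}(N\rho(z_i)-1)\Big\}\le e^{8\delta h}.$$

Any given value of $W$ agrees with $z$ on at most $((1+\delta)m/N)^h$ ordered tuples of positions. Each tuple is chosen with probability at most $(m-h)^{-h}\le m^{-h}e^{2\delta h}$. Conditionally on $W$, it follows that

$$P(Z=z\mid W)\le\Big(\frac{(1+\delta)m}{N}\Big)^h\, m^{-h}e^{2\delta h}\,N^{-(m-h)}e^{8\delta h}\le e^{11\delta h}N^{-m}.\qquad ■$$

The next lemma turns such upper bounds into exact uniformity.

**Lemma 4.** Let $P_0$ be a law on $[N]^{m\times n}$ under which every entry is uniform. Let $0<\eta\le1$, and let $G$ be an event with $P_0(G^c)\le\eta/(N(m+n))$. Suppose that every line marginal of the measure $M=P_0(\,\cdot\cap G)$ is at most $1+\eta$ times the uniform law. Then there is a law $P\ge(1-15\eta)M$ under which every line is exactly uniform.

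**Proof of Lemma 4.** Put $\varepsilon=P_0(G^c)$, and let $e_{ik}$ be the marginal of $P_0-M$ at the entry $(i,k)$. Define

$$M'=(\eta+\varepsilon)\bigotimes_{i,k}\frac{\eta U+e_{ik}}{\eta+\varepsilon}.$$

Each factor is a probability measure bounded by $(1+1/(m+n))U$. So the line marginals of $M'$ are at most $2e\eta\le6\eta$ times the uniform law. Under the law $P_1=(M+M')/(1+\eta)$, every entry is uniform, and every line marginal is at most $1+\theta$ times the uniform law, where $\theta=7\eta$.

Let $P_2$ have independent rows, the $i$th of law $((1+\theta)U^n-P_1^{(i)})/\theta$, where $P_1^{(i)}$ is the law of row $i$ under $P_1$. Every entry is uniform under $P_2$. Since the rows are independent, every column is uniform too. Define $P_3$ in the same way with rows and columns interchanged, and put

$$P=\frac{P_1+\theta P_2+\theta P_3}{1+2\theta}.$$

The law of row $i$ under $P$ is

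$$\frac{P_1^{(i)}+\big((1+\theta)U^n-P_1^{(i)}\big)+\theta U^n}{1+2\theta}=U^n,$$

and the same computation applies to columns. Finally, $P\ge M/((1+\eta)(1+14\eta))\ge(1-15\eta)M$. ■

For rare events a cruder correction is enough. It adapts to rows and columns simultaneously a device used for limited independence in [1] and for overlapping marginals in [5].

**Lemma 5.** Let $\Sigma$ be finite, and let $f$ be a probability density with respect to a law on $\Sigma^{m\times n}$ with independent entries. Suppose that the marginal densities of $f$ on any $r$ or fewer rows, and on any $s$ or fewer columns, are at most $\Lambda$. Put

$$K_1=\sum_{j\le r}2^j\binom mj,\qquad K_2=\sum_{j\le s}2^j\binom nj.$$

Then there is a probability density $f^*\ge f/(3K_1K_2\Lambda)$ whose marginal densities on all these sets equal $1$.

**Proof of Lemma 5.** Let $E_S$ be conditional expectation, under the product law, given the rows in $S$. The projection onto the terms of order at most $r$ in the Hoeffding decomposition by rows is

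$$\Pi_1=\sum_{|S|\le r}\ \sum_{T\subset S}(-1)^{|S\setminus T|}E_T.$$

It satisfies $E_S\Pi_1=E_S$ for $|S|\le r$. Define $\Pi_2$ similarly for at most $s$ columns. The two operators commute, because conditional expectations given sets of independent entries commute.

The function $g=\Pi_1f+\Pi_2f-\Pi_1\Pi_2f$ satisfies $|g|\le3K_1K_2\Lambda$. Moreover, $f-g=(1-\Pi_1)(1-\Pi_2)f$ has zero marginals on all the sets in question. We may thus take

$$f^*=1+\frac{f-g}{3K_1K_2\Lambda}.\qquad ■$$

## 2. Results

We begin with the largest error that can occur with high probability. Put

$$\tau_{m,n}=\sigma\sqrt{\frac{2\log m-\log\log m}{n}}.$$

**Theorem 1.** There are constants $C,n_0$, depending only on $F$, such that the following hold whenever $n\ge n_0$ and $n^{0.99}\le m\le n^2$.

(i) Every array in $\mathcal N$ satisfies

$$E(V-\tau_{m,n})_+\le E(R-\tau_{m,n})_+\le\frac{C}{\sqrt{n\log n}}.$$

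(ii) Some array in $\mathcal I_{1,1}$ satisfies

$$P\Big(V\ge\tau_{m,n}-\frac{C}{\sqrt{n\log n}}\Big)\ge1-n^{-1/8}.$$

In particular, for the array in (ii), the gap $R-V$ in Prékopa's inequality is $O((n\log n)^{-1/2})$ in probability.

**Proof of Theorem 1.** Put $z=\sqrt{2\log m-\log\log m}$. Then $m\varphi(z)=\sqrt{(\log m)/(2\pi)}$ lies between $cz$ and $Cz$. By (4) and Lemma 1(a),

$$E(R-\tau_{m,n})_+\le\frac{m\sigma}{\sqrt n}\int_z^\infty P(S_n\ge\sigma\sqrt n\,v)\,dv.$$

By Lemma 1(b), the integral up to $\log n$ is at most $C\varphi(z)/z^2$. By Hoeffding's inequality, the remainder is smaller than any power of $1/n$. This proves (i). We prove (ii) in four steps, taking $n$ large throughout.

*Step 1: a finite alphabet.* Let $N=\lceil n^{2/3}\rceil$. Let $Q$ be the quantile function of $F$, with $Q(0)=-1$, and put $q(\ell)=Q((\ell-1)/N)$. We apply $q$ to vectors and matrices entrywise. If $Y$ has law $U$ and $\zeta$ is independent of $Y$ and uniform on $(0,1)$, then

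$$X=Q\big((Y-1+\zeta)/N\big) \tag{6}$$

has law $F$. Also $0\le X-q(Y)\le2$ and $E(X-q(Y))\le2/N$. Put $d=E|X|/4$.

Consider vectors $\mathbf X,\mathbf Y$ made of $n$ independent copies of $(X,Y)$. By the Chernoff and Hoeffding bounds, outside an event of probability $e^{-cn^{1/3}}$ we have

$$\frac1n\sum_k(X_k-q(Y_k))\le\frac4N,\qquad d(\mathbf X)\ge\frac1n\sum_k|X_k|-|\bar{\mathbf X}|\ge2d. \tag{7}$$

These inequalities imply $d(q(\mathbf Y))\ge2d-8/N\ge d$.

*Step 2: rows of large mean.* Let $K=\lceil8/d\rceil$, $L=\lceil\log_2n\rceil$ and $h=KL$. For $0\le j<L$, put

$$u_j=C_0+4\log(j+2),\qquad t_j=\frac{\sigma}{\sqrt n}\Big(z-\frac{u_j}{z}\Big).$$

For fixed $C_0>0$ and large $n$, we have $u_j\le z^2/2$, so $\varphi(z-u_j/z)\ge\varphi(z)e^{u_j/2}$. By Lemma 1(b), we can choose $C_0$, depending only on $F$, so that

$$mP(S_n\ge nt_j)\ge ce^{u_j/2}\ge2K(j+2)^2.$$

In view of (7), the permutation-invariant set

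$$A_j=\big\{y\in[N]^n:\ \overline{q(y)}\ge t_j-4/N,\ \ d(q(y))\ge d\big\}$$

has $U^n(A_j)\ge K(j+2)^2/m$.

Let $\nu_j$ be the uniform law on $A_j$, let $\bar\nu=L^{-1}\sum_j\nu_j$, and put $\gamma=h/m$. Then

$$\gamma\bar\nu=\frac Km\sum_j\nu_j\le\sum_j(j+2)^{-2}\,U^n\le U^n.$$

Hence $\bar\rho=(U^n-\gamma\bar\nu)/(1-\gamma)$ is a probability law.

*Step 3: planting the rows.* Draw $\mathbf Y^{(j)}$ from $\nu_j$ for each $j<L$. Apply Lemma 2 to the vectors $q(\mathbf Y^{(j)})$, and perform the resulting permutations on the vectors $\mathbf Y^{(j)}$ themselves. This gives an $h\times n$ block of symbols. Permute the columns of the block by one independent uniform permutation. Given $\mathbf Y^{(j)}$, each row derived from it is now a uniform rearrangement of it. Each such row therefore has law $\nu_j$.

Independently, place the rows of the block at a uniformly chosen ordered $h$-tuple of distinct row positions. Fill the remaining rows independently from $\bar\rho$. Call the resulting matrix $\mathcal Y$ and its law $P_0$. Every row has law $\gamma\bar\nu+(1-\gamma)\bar\rho=U^n$. Since $\sum_jw_ju_j\le C$, Lemma 2 gives, $P_0$-almost surely,

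$$V(q(\mathcal Y))\ge\sum_jw_jt_j-\frac4N-\frac1n\ge\tau_{m,n}-\frac{C}{\sqrt{n\log n}}. \tag{8}$$

*Step 4: correcting the columns.* Put $\delta=n^{-1/7}$. Then $hN/m=o(\delta)$ and $\delta^2m/N\ge n^{0.03}$. Each column of $\mathcal Y$ has the form considered in Lemma 3, with $\nu,\rho$ the one-coordinate marginals of $\bar\nu,\bar\rho$.

Let $G$ be the event that all columns are $\delta$-balanced. In a given column, the number of unplanted entries equal to $\ell$ is binomial with mean $m/N-h\nu(\ell)$. The planted entries add at most $h$ to this count. By Chernoff's bound,

$$P_0(G^c)\le2nN\exp(-c\delta^2m/N),$$

which is smaller than any power of $1/n$.

Lemma 3 now shows that Lemma 4 applies with $\eta=e^{11\delta h}-1$, which is of order $n^{-1/7}\log n$. We obtain a law with exactly uniform lines under which (8) holds with probability at least

$$(1-15\eta)P_0(G)\ge1-n^{-1/8}.$$

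Finally, apply (6) to each entry, with independent variables $\zeta_{ik}$. The resulting array belongs to $\mathcal I_{1,1}$ and dominates $q(\mathcal Y)$ entrywise. This proves (ii). ■

A single infinite array can be extremal for all large dimensions at once. This gives the exact limit of improvement for the strong law in [4].

**Theorem 2.** Let problem (1) be formed from the upper left $m\times n$ corner of an infinite array with entries of law $F$, and let $m,n\to\infty$ subject to (2).

(i) If every row and every column is NA, then

$$\limsup\sqrt{\frac n{\log n}}\,(\mu^{(0)}-\mu)\le\frac{\sigma}{2\sqrt2}\qquad a.s.$$

(ii) There is an array in which every row and every column is i.i.d. and

$$\lim\sqrt{\frac n{\log n}}\,(\mu^{(0)}-\mu)=\frac{\sigma}{2\sqrt2}\qquad a.s.$$

**Proof of Theorem 2.** Write $V_{m,n}$ for the value of the corner, and put $n_j=\lceil e^{\sqrt j}\rceil$. Then $n_{j+1}/n_j\to1$, and $\sum_jn_j^{-\varepsilon}<\infty$ for every $\varepsilon>0$.

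If $n_j\le n<n_{j+1}$, then $V_{m,n}\le V_{\lceil\beta n_{j+1}\rceil,n_j}$. Bernstein's inequality holds for each row by Lemma 1(a). Together with (4), it gives

$$P\Big(V_{\lceil\beta n_{j+1}\rceil,n_j}>(1+\varepsilon)\sigma\sqrt{2\log n_j/n_j}\Big)\le n_j^{\,1-(1+\varepsilon)^2+o(1)}.$$

The Borel–Cantelli lemma and (3) prove (i).

For (ii), put $m_j=\lceil n_j/j^2\rceil$. For all $j$ beyond a large $j_0$, take independent $m_j\times n_j$ arrays $B_j$ from Theorem 1(ii). Stack them one below another, each starting in column 1. Fill all other positions with independent variables of law $F$. Every line is a concatenation of independent pieces with i.i.d. entries, so it is i.i.d.

The blocks up to $B_j$ occupy $O(n_j/j)=o(n_j)$ rows. Hence, for large $j$, if $n_{j-1}<n\le n_j$ and $m\ge\alpha n$, the first $m$ rows include all the rows of $B_j$. It follows that $V_{m,n}\ge V(B_j)$. By Theorem 1(ii) and the Borel–Cantelli lemma, almost surely

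$$V(B_j)\ge(1-o(1))\,\sigma\sqrt{2\log n_j/n_j}.$$

Combining this with (3) and (i) completes the proof. ■

We turn to deviations of fixed size. Let $D(\cdot\|\cdot)$ denote relative entropy. For a law $\kappa$ on $[-1,1]^h$ with marginals $\kappa_S$, put

$$H_r(\kappa)=\max_{|S|\le r}D(\kappa_S\|F^{S}).$$

Call $\kappa$ *$t$-feasible* if there is $y\in\Delta_h$ such that $y\cdot x\ge t$ for $\kappa$-almost every $x$. Define

$$J_r(t)=\inf\{H_r(\kappa):\ h\ge1,\ \kappa\text{ is a $t$-feasible law on }[-1,1]^h\}.$$

This function is nondecreasing. Taking $h=1$ and conditioning $F$ on $[t,1]$ gives

$$J_r(t)\le-\log F([t,1])<\infty,\qquad 0<t<b. \tag{9}$$

**Theorem 3.** Fix $r\ge1$ and $0<t<b$. Let $m,n\to\infty$ subject to (2), and let $1\le s=o(n)$. Then $p_{m,n}=\sup_{\xi\in\mathcal I_{r,s}}P(V\ge t)$ satisfies

$$-J_r(t+)\le\liminf\frac1n\log p_{m,n}\le\limsup\frac1n\log p_{m,n}\le-J_r(t-).$$

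**Proof of Theorem 3.** Fix a small $\varepsilon>0$. Partition $[-1,1]$ into finitely many intervals of length at most $\varepsilon$. Let $\Sigma$ be the set of intervals of positive $F$-measure, and let $F'$ be the induced law on $\Sigma$. For laws on $\Sigma^h$, we compute $H_r$ relative to $F'$.

Replacing numbers by their intervals does not increase $H_r$. Conversely, we *lift* an array of intervals by drawing each entry independently from $F$ conditioned on the corresponding interval. Lifting preserves $H_r$ and turns products of $F'$ into products of $F$.

*The lower bound.* Let $\kappa$ be a $(t+\varepsilon)$-feasible law on $[-1,1]^h$ with $H=H_r(\kappa)<\infty$. Let $\kappa'$ be its image on $\Sigma^h$. Take an $h\times n$ block with independent columns of law $\kappa'$. Condition it on the event that, for every set of at most $r$ of its rows, the likelihood ratio of those rows relative to the product of $F'$ is at most $e^{n(H+\varepsilon)}$. By the law of large numbers, this event has probability at least $1/2$ for large $n$.

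Append $m-h$ rows of independent entries of law $F'$. Let $f$ be the density of the whole matrix relative to the product of $F'$. Its marginal densities on at most $r$ rows are bounded by $2e^{n(H+\varepsilon)}$. Its marginal densities on at most $s$ columns are bounded by $p_*^{-hs}=e^{o(n)}$, where $p_*$ is the least mass of $F'$.

In Lemma 5, $K_1$ is polynomial in $n$ and $K_2\le(2en/s)^s=e^{o(n)}$. We thus obtain a density

$$f^*\ge e^{-n(H+\varepsilon)-o(n)}f$$

whose lift belongs to $\mathcal I_{r,s}$. Every lift of a matrix in the support of $f$ has $V\ge t$, as we see by using the weights $y$ of $\kappa$ on the first $h$ rows. Taking the infimum over $\kappa$ and letting $\varepsilon\downarrow0$ proves the lower bound.

*The upper bound.* We reduce the number of rows by sampling, as in [8]. Fix $\delta>0$, and choose $h$ with $e^{-h\varepsilon^2/2}\le\delta$. Given a matrix with $V\ge t$, draw $h$ rows independently from an optimal vector $y$. By Hoeffding's inequality, the expected number of columns in which their average is below $t-\varepsilon$ is at most $\delta n$. Hence there are $h'\le h$ distinct rows having a convex combination that is at least $t-\varepsilon$ in all but at most $\delta n$ columns.

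Replace the entries of these rows by their intervals, and let $\hat\kappa$ be the empirical law of the resulting $n$ columns. In the exceptional columns, change every entry to the highest interval of $\Sigma$, whose points are all at least $b-\varepsilon$. The modified empirical law lifts to a $(t-2\varepsilon)$-feasible law. Each of its marginals is within $\delta$, in total variation, of the corresponding marginal of $\hat\kappa$. Therefore

$$H_r(\hat\kappa)\ge J_r(t-2\varepsilon)-\omega(\delta). \tag{10}$$

Here $\omega$ is a common modulus of continuity of $D(\cdot\|(F')^j)$ on the laws on $\Sigma^j$, $j\le r$. It does not depend on $h$.

Now fix the rows and an empirical law $\hat\kappa$ satisfying (10), and choose a set $S$ attaining $H_r(\hat\kappa)$. The entries of the rows in $S$ are independent. By the method of types [3, Section 2.1], their columns have empirical law $\hat\kappa_S$ with probability at most $e^{-nH_r(\hat\kappa)}$. There are only polynomially many choices of the rows and of $\hat\kappa$. Thus

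$$\limsup\frac1n\log p_{m,n}\le-J_r(t-2\varepsilon)+\omega(\delta).$$

Let $\delta\downarrow0$, and then let $\varepsilon\downarrow0$. ■

It remains to evaluate $J_r$. Let

$$I(t)=\sup_\theta\Big\{\theta t-\log\int e^{\theta x}\,dF(x)\Big\}$$

be Cramér's rate function. We use the following standard facts [3]. The function $I$ is convex, nondecreasing on $[0,\infty)$ and continuous on $[0,b)$, and $I(t)\sim t^2/(2\sigma^2)$ as $t\to0$. Every law $G$ with mean $t$ satisfies $D(G\|F)\ge I(t)$. For $0<t<b$, an exponential tilt of $F$ gives equality.

**Theorem 4.** (i) For all $0<t<b$, we have $J_1(t)=I(t)$. For $r\ge2$, we have

$$J_r(t)=rI(t)\qquad\text{whenever }0<t<b\text{ and }I(t)\le\frac{\sigma^4}{8r^3}.$$

(ii) For all $r\ge1$ and $0<t\le b/2$,

$$c\min(rt^2,1)\le J_r(t)\le C\min(rt^2,1).$$

**Proof of Theorem 4.** Let $t<t'<b$, and let $G$ be the exponential tilt of $F$ with mean $t'$. Condition $G^h$ on the event that the average of the coordinates is at least $t$. The resulting law $\kappa$ is $t$-feasible.

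The probability of this event tends to $1$ as $h\to\infty$. Hence the density, relative to $G^r$, of any $r$ coordinates under $\kappa$ is eventually at most $2$ and tends to $1$ in $L^1$. Since $\log(dG/dF)$ is bounded, $H_r(\kappa)\to rI(t')$. Letting $t'\downarrow t$ gives $J_r(t)\le rI(t)$. Together with (9), this also proves the upper bound in (ii).

For the lower bounds, let $X$ have a $t$-feasible law $\kappa$ with weights $y$, and put $H=H_r(\kappa)$.

Suppose first that $\max_iy_i\le1/r$, which always holds when $r=1$. Since $\sum_iy_iEX_i\ge t$, the $r$ largest means $EX_i$ have average at least $t$. Let $S$ be the set of their indices. By superadditivity of relative entropy with respect to a product law, and convexity of $I$,

$$H\ge D(\kappa_S\|F^S)\ge\sum_{i\in S}I(EX_i)\ge rI(t).$$

Otherwise $r\ge2$, and we may assume that $y_1>1/r$. By Pinsker's inequality, each moment $EX_i$ and $EX_iX_j$ differs by at most $\sqrt{2H}$ from its value under the product of $F$. Put $Z=y\cdot X$. Since $Z\ge0$ and $X_1\le1$,

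$$\sigma^2y_1-\sqrt{2H}\le E(ZX_1)\le EZ\le\sqrt{2H}.$$

Hence $H\ge\sigma^4/(8r^2)$, which is at least $rI(t)$ in the stated range. This proves (i).

For the lower bound in (ii), let $w\in\Delta_h$ have at most $r$ nonzero coordinates, and put $W=w\cdot X$. Under the product of $F$, this variable has mean zero, variance $\sigma^2\|w\|_2^2$ and fourth moment at most $3\|w\|_2^4$. By Hölder's inequality, its negative part $W_-$ then has mean at least $\sigma^3\|w\|_2/(2\sqrt3)$. The Paley–Zygmund inequality gives $a\in(0,1)$, depending only on $F$, such that

$$F^h(W\le-a\|w\|_2)\ge2a.$$

If $H\ge a^2$, we are done. Otherwise Pinsker's inequality gives $\kappa(W\le-a\|w\|_2)\ge a$. Also, the entropy inequality and Hoeffding's lemma give $\theta E_\kappa W\le H+\theta^2\|w\|_2^2/2$ for every $\theta>0$. Consequently

$$E_\kappa W_-\ge a^2\|w\|_2,\qquad E_\kappa W\le\sqrt{2H}\,\|w\|_2. \tag{11}$$

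Now let $w$ be the empirical distribution of $r$ independent draws from $y$, made independently of $X$. Given $X$, the variable $W$ has mean $y\cdot X\ge t>0$ and variance at most $1/r$. Hence $EW\ge t$ and $EW_-\le r^{-1/2}$. Averaging (11) over $w$ gives

$$t\le\sqrt{2H}\,E\|w\|_2\le\frac{\sqrt{2H}}{a^2\sqrt r}.$$

Thus $H\ge a^4rt^2/2$, which proves (ii). ■

**Corollary 1.** Fix $0<t<b$, and let $m,n\to\infty$ subject to (2). Then

$$\sup_{\xi\in\mathcal N}P\Big(\frac1\mu-\frac1{\mu^{(0)}}\ge t\Big)=e^{-nI(t)+o(n)}.$$

If $r$ is fixed, $1\le s=o(n)$, and either $r=1$ or $I(t)<\sigma^4/(8r^3)$, then

$$\sup_{\xi\in\mathcal I_{r,s}}P\Big(\frac1\mu-\frac1{\mu^{(0)}}\ge t\Big)=e^{-nrI(t)+o(n)}.$$

**Proof of Corollary 1.** The second formula follows from (3), Theorems 3 and 4, and the continuity of $I$. Its case $r=s=1$ gives the lower bound in the first formula. For the upper bound, (4), Lemma 1(a) and Chernoff's inequality give $P(V\ge t)\le me^{-nI(t)}$. ■

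Fully independent arrays belong to every class $\mathcal I_{r,s}$. By Theorems 3 and 4(ii), their exponential rate stays bounded away from zero as $t\downarrow0$. Under the hypotheses of [4], by contrast, the worst rate is asymptotic to $t^2/(2\sigma^2)$. A rate of constant order is guaranteed exactly when $r$ is at least of order $t^{-2}$. We have not determined the analogue of Theorem 1 for $r\ge2$.

## References

1. Alon N., Goldreich O. and Mansour Y. Almost $k$-wise independence versus $k$-wise independence. *Inform. Process. Lett.*, **88**: 107-110 (2003).
2. Cosson R. and Massoulié L. The value of random zero-sum games. arXiv:2601.07759 (2026).
3. Dembo A. and Zeitouni O. *Large Deviations Techniques and Applications*, 2nd ed. Springer, New York (1998).
4. Fakoor V. and Zare N. Laws of large numbers for random linear programs under dependence model. *J. Sci. Islam. Repub. Iran*, **19**(3): 261-264 (2008).
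5. Gladkov N.A., Kolesnikov A.V. and Zimin A.P. The multistochastic Monge–Kantorovich problem. arXiv:2008.07926 (2020).
6. Joag-Dev K. and Proschan F. Negative association of random variables with applications. *Ann. Statist.*, **11**: 286-295 (1983).
7. Jonasson J. On the optimal strategy in a random game. *Electron. Commun. Probab.*, **9**: 132-139 (2004).
8. Lipton R.J. and Young N.E. Simple strategies for large zero-sum games with applications to complexity theory. *Proc. 26th ACM Symp. Theory of Computing*: 734-740 (1994).
9. Petrov V.V. *Sums of Independent Random Variables*. Springer, Berlin (1975).
10. Prékopa A. Laws of large numbers for random linear programs. *Math. Systems Theory*, **6**: 277-288 (1972).
11. Shao Q.M. A comparison theorem on moment inequalities between negatively associated and independent random variables. *J. Theoret. Probab.*, **13**: 343-356 (2000).
12. Shmoys D.B. and Tardos É. An approximation algorithm for the generalized assignment problem. *Math. Programming*, **62**: 461-474 (1993).
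13. Wang B. and Wang R. The complete mixability and convex minimization problems with monotone marginal densities. *J. Multivariate Anal.*, **102**: 1344-1360 (2011).
14. Zhou H. Equilibrium fluctuations and exact ties in random matrix games. arXiv:2611.38719 (2026).
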